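\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Lk}{\mathcal L}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Arg}{\mathrm{Arg}}
\newcommand{\Seek}{\mathrm{Seek}}

\begin{document}
\title{Small models allow factorially many eigenvariables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a universal sentence $T$ and a quantifier-free sentence $\gamma$. Suppose that all intuitionistically unprovable formulas $T\to\psi\to\gamma$ with $\psi$ implication-free have countermodels with at most $s$ elements. We show that the provable ones have normal proofs with at most $C(s+1)$ eigenvariables on a branch, where $C(s)$ counts the Skolem terms of $\psi$ with at most $s$ distinct subterms, and that $C(s)$ eigenvariables can be necessary. With one Skolem constant and one binary Skolem function this is at least $(s-1)!$ for formulas of size $O(s^3)$, which refutes a polynomial bound stated by Zielenkiewicz. For this signature we also find, up to an additive 2, how fast countermodels may grow during proof search before every computable bound is lost.
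\end{abstract}

\section{Introduction}

To search for a proof in intuitionistic first-order logic is to search for a program of a given dependent type. The unbounded resource in this search is the supply of eigenvariables. Once their number on a branch is limited, only finitely many essentially different judgements remain to be examined.

This resource is explicit in the games of Urzyczyn \cite{Urzyczyn}, where Eros builds a proof and Afrodite opposes him, and in Arcadian automata \cite{ZS}, which keep the eigenvariables in a working domain $V$. Zielenkiewicz \cite{Z} proposed to control it by the small model property \cite{BGG}. Let $s$ be the small model size for a formula with $f$ subformulas and $v$ variables. Theorem~1 of \cite{Z} states that Afrodite needs at most $s$ classes of maximal variables. Theorem~2 of \cite{Z} deduces that $|V|\le\mu^2$ suffices for acceptance, where $\mu=f\cdot s^v$.

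We show that neither statement holds in general, and we ask what a small model bound does say about eigenvariables. Some closure of the class is needed here, since a class that consists of theorems has small countermodels vacuously. We therefore fix a universal sentence $T$ and a quantifier-free sentence $\gamma$, and let $\psi$ vary in
\[
 T\to\psi\to\gamma .
\]
Write $C(s)$ for the number of closed Skolem terms of $\psi$ with at most $s$ distinct subterms. There are three results.
\begin{enumerate}
\item Suppose that countermodels with $s$ elements suffice for all implication-free $\psi$. Then $C(s+1)$ eigenvariables on a branch suffice for the provable formulas of the class, and $C(s)$ can be necessary (Theorem~\ref{thm:main}). For one constant and one binary Skolem function, the worst case is therefore
\[
 s!\,4^s\,e^{3a_1s^{1/3}}
\]
up to a factor $O(s)$, where $a_1\approx-2.338$ is the largest zero of the Airy function. On the same examples $\mu^2$ is polynomial in $s$.

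\item Suppose that $T$ includes excluded middle for atoms, that $\gamma=\bot$, and that the bound $s$ holds for all $\psi$ in negation normal form. Then $ds$ eigenvariables suffice, where $d$ is the nesting depth of $\exists$ in $\psi$. For $d=1$ this is exact (Theorem~\ref{thm:linear}).

\item Suppose that $\psi$ has no quantifier inside an implication. Let $\sigma(n)$ bound the countermodels for $T$ and the quantifier-free facts collected with $n$ eigenvariables, and let $\lambda(n)$ be the least $s$ with $C(s)>n$. If $\sigma(n)\le\lambda(n)-2$ for a single $n$, then there is a proof with at most $n$ eigenvariables on a branch or a countermodel with finitely many elements. For the binary signature, where $\lambda(n)\sim\ln n/\ln\ln n$, the assumption $\sigma\le\lambda$ gives neither a computable bound on eigenvariables nor finite countermodels (Theorem~\ref{thm:threshold}).
\end{enumerate}
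The upper bounds produce normal derivations. The lower bounds hold for all derivations made of instances of subformulas, even with excluded middle for atoms. They do not concern derivations with arbitrary lemmas.

It is well known that Herbrand disjunctions have no computable size bound, and Buss and Pudl\'ak \cite{BP} extend this to the shape of Herbrand games. Those results make no assumption on model size. Several of our tools are adapted from elsewhere. Mapping a Herbrand expansion onto a finite domain is a standard way to build models \cite{DG}. With unary function symbols, our test terms and locks become those of automata testing \cite{Moore,Vasilevskii,Chow}, and Theorem~\ref{thm:threshold} resembles Karp's theorem on approximating nonregular languages by finite automata \cite{Karp}. The delaying strategy in our main example is the usual one for the pigeonhole principle \cite{Pudlak}, and Theorem~\ref{thm:linear} uses backtracking in the manner of Coquand \cite{Coquand}. The asymptotics of $C(s)$ is due to Elvey Price, Fang and Wallner \cite{EFW}. The main new ingredient is a theory in which every model collapses to a small one, while Afrodite can avoid committing herself to any particular collapse.

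Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:upper} turns small countermodels into derivations, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:other} treats the stronger and the weaker assumption.

\section{Preliminaries}
\label{sec:prelim}

Languages are finite and relational, without equality. Nullary predicates are allowed, and $\neg\tau$ stands for $\tau\to\bot$. We use intuitionistic natural deduction as in \cite[Fig.~1]{Z}.

\paragraph*{Derivations.}
A branch of a derivation introduces an eigenvariable when it passes to the premise of $(\forall I)$ or to the minor premise of $(\exists E)$. The \emph{depth} of a derivation is the largest number of eigenvariables introduced on a branch.

A derivation is \emph{proper} if it is an axiom, or ends with $(\land E)$, $(\to E)$ or $(\forall E)$ whose major premise has a proper derivation. It is \emph{normal} if the major premises of all its eliminations have proper derivations. It is \emph{analytic} if all its formulas are instances of subformulas of the final judgement. Every derivable judgement has a normal derivation, and normal derivations are analytic \cite{Prawitz,Urzyczyn}.

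The instructions of the Arcadian automaton of a formula carry out the rules of natural deduction on instances of its subformulas, and each eigenvariable is added to $V$ \cite{ZS}. A lower bound on the depth of analytic derivations is therefore a lower bound on the largest $|V|$ in an accepting run.

\paragraph*{Formulas.}
A sentence is \emph{universal} if it has the form $\forall\vec X.\chi$ with a quantifier-free matrix $\chi$. A formula $T\to\psi\to\gamma$ is \emph{split} if $T$ is a universal sentence, $\gamma$ is a quantifier-free sentence, and $\psi$ is a sentence with no quantifier inside an implication. Such a $\psi$ is built with $\land,\lor,\forall,\exists$ from its \emph{leaves}, which are atoms, $\bot$ and quantifier-free implications.

A formula is in \emph{negation normal form} if its only implications are negations of atoms or of $\bot$. A universal sentence is \emph{classical} if its matrix is in negation normal form and has a conjunct $P(\vec X)\lor\neg P(\vec X)$, with distinct variables, for each predicate $P$ of the language. Every universal sentence is classically equivalent to a classical one, so we may specify a classical sentence by describing its classical models.

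\begin{lemma}
\label{lem:zero}
Let $T$ be universal, and let $\gamma$ and the members of $\Delta$ be quantifier-free. A normal derivation of $T,\Delta\vdash\gamma$ has depth $0$.
\end{lemma}
\begin{proof}
A proper derivation ends with an instance of a subformula of an assumption. By induction from the root, all added assumptions are quantifier-free, and so are all goals other than major premises. Hence neither $(\forall I)$ nor $(\exists E)$ occurs.
\end{proof}

\subsection{Models}

We use Kripke models and their completeness as presented in \cite{SU}. A \emph{countermodel} to $\Gamma\vdash\tau$ is a model with a state and a valuation at which $\Gamma$ is forced and $\tau$ is not. Its \emph{elements} are the members of the domains of all its states.

A \emph{structure} is a classical structure with a nonempty domain, and substructures are induced. Surjective homomorphisms preserve implication-free sentences. Since there is no equality, a surjection that preserves and reflects all relations preserves and reflects all formulas.

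\begin{lemma}
\label{lem:classical}
Let $\Gamma$ be in negation normal form. Then $\Gamma\vdash\bot$ has a countermodel iff $\Gamma$ is satisfiable in a structure. The same holds with a bound $s$ on the number of elements on both sides.
\end{lemma}
\begin{proof}
A structure is a model with one state. Conversely, by induction on formulas, a formula in negation normal form that is forced at a state is true in the structure of that state.
\end{proof}

\begin{lemma}
\label{lem:restrict}
Let $D$ be a nonempty subset of the domain of a state $w$. Keep only the states above or equal to $w$, and restrict all their domains to $D$. This does not change the forcing of quantifier-free formulas under valuations in $D$. Universal sentences forced at $w$ remain forced.
\end{lemma}
\begin{proof}
The first claim is an induction on formulas, and it implies the second.
\end{proof}

\subsection{Small classes and Skolem terms}

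\begin{definition}[small class]
A class of formulas is \emph{$s$-small} if each of its unprovable members has a countermodel with at most $s$ elements.

In a fixed language, $\X(T,\gamma)$ is the class of split formulas $T\to\psi\to\gamma$ with $\psi$ implication-free. The class $\X^{\neg}(T)$ consists of the split formulas $T\to\psi\to\bot$ with $\psi$ in negation normal form.
\end{definition}

For example, let a classical $T$ say that $s\ge2$ unary predicates form a proper colouring of a graph. Identifying vertices of equal colour shows that $\X(T,\bot)$ is $s$-small. The class $\X^\neg(T)$ is not, since with negated atoms one can demand a large induced matching.

The \emph{Skolem signature} $\Sigma$ of $\psi$ has a function symbol for each existential quantifier. Its arity is the number of universal quantifiers above that quantifier. If this gives no constant, we add one. Terms over $\Sigma$ are always closed. They serve as indices and never occur in formulas. Let $\|t\|$ be the number of distinct subterms of $t$, including $t$, and put
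\[
 C_\Sigma(s)=|\{t:\|t\|\le s\}|.
\]
If $\|t\|\le s$, we can list the subterms of $t$ as $t_1,\dots,t_s$, each after its own proper subterms, repeating $t$ at the end if necessary. Each entry is determined by a symbol and a tuple of earlier indices. Hence $C_\Sigma(s)\le(|\Sigma|s^r)^s$, where $r$ is the largest arity.

Let $\Sigma_2$ consist of a constant $c$ and a binary symbol $f$. The choices $t_1=c$ and $t_{j+1}=f(t_j,t_i)$ with $i\le j$ show that $C_{\Sigma_2}(s)\ge(s-1)!$. The terms with $\|t\|=n+1$ are the compacted binary trees of size $n$, and by \cite[Theorem~1.1]{EFW} there are $\Theta(n!\,4^ne^{3a_1n^{1/3}}n^{3/4})$ of them. Summing over $n<s$ gives
\begin{equation}
\label{eq:asym}
 C_{\Sigma_2}(s)=\Theta\bigl(s!\,4^s\,e^{3a_1s^{1/3}}s^{-1/4}\bigr).
\end{equation}

\section{Small model size and shallow derivations}
\label{sec:upper}

We first explain why maximal variables cannot be used to bound the depth. Then we measure the countermodels that occur during proof search and use them to construct a derivation.

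\subsection{Maximal variables}

In \cite{Z}, $X\preceq_\Gamma Z$ means that $\Gamma\vdash\tau$ implies $\Gamma\vdash\tau[X:=Z]$ for all $\tau$.

\begin{proposition}
There is an unprovable member of a $1$-small class for which Eros can force positions with arbitrarily many pairwise inequivalent maximal variables.
\end{proposition}
\begin{proof}
The class $\X(\neg\bot,\bot)$ is $1$-small, because every structure maps onto the one-element structure with full relations. Consider its unprovable member
\[
 \neg\bot\to(\forall X\exists Y.F(X,Y))\to\bot .
\]
Without giving Afrodite any choice, Eros obtains the assumptions $F(X_i,X_{i+1})$ for $0\le i<n$, where $n\ge1$ is arbitrary. No other atom is derivable in this position. To see this, take the structure on all variables with just these facts, add an element $\infty$, and add $F(a,\infty)$ for all $a$.

If $X_i\preceq_\Gamma Z$, then $F(Z,X_{i+1})$ or $F(X_{i-1},Z)$ is derivable, so $Z=X_i$. Thus $X_0,\dots,X_n$ are maximal and pairwise inequivalent.
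\end{proof}

This contradicts Theorem~1 of \cite{Z}.

\subsection{Unfoldings}

Fix a split formula $\varphi=T\to\psi\to\gamma$ and a variable $X_0$. An \emph{unfolding} is a set $H$ obtained from $\{\psi\}$ by finitely many steps. Each step takes a formula already present and adds one of the following:
\begin{itemize}
\item a conjunct of a conjunction, or a disjunct of a disjunction;
\item an instance of a universal formula at $X_0$ or at a variable introduced earlier;
\item an instance of an existential formula at a new variable.
\end{itemize}
The \emph{cost} is the number of steps of the last kind. We write $\Delta(H)$ for the set of instances of leaves in $H$.

\begin{definition}[profile]
The number $\sigma_\varphi(n)$ is the least $s\ge1$ such that, for every unfolding $H$ of cost at most $n$, the judgement $T,\Delta(H)\vdash\gamma$ is derivable or has a countermodel with at most $s$ elements.
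\end{definition}

The function $\sigma_\varphi$ is nondecreasing, and $\sigma_\varphi(n)\le n+1$ by Lemma~\ref{lem:restrict}.

\begin{lemma}
\label{lem:profile}
If $\X(T,\gamma)$ is $s$-small and contains $\varphi$, then $\sigma_\varphi(n)\le s$ for all $n$.
\end{lemma}
\begin{proof}
Suppose that $T,\Delta(H)\vdash\gamma$ is not derivable. If $\Delta(H)$ is empty, one element suffices by Lemma~\ref{lem:restrict}. Otherwise
$T\to(\exists\vec X.\bigwedge\Delta(H))\to\gamma$, where $\vec X$ lists the variables of $\Delta(H)$, is an unprovable member of the class. Its small countermodel has a state that does not force $\gamma$, but forces $T$ and, under some valuation, $\Delta(H)$.
\end{proof}

\subsection{Construction of the derivation}

Eros does not know which variables a small countermodel will identify. He therefore asks for witnesses over every set of terms that could be a system of representatives.

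\begin{proposition}
\label{prop:upper}
Let $\varphi=T\to\psi\to\gamma$ be split, let $\Sigma$ be the Skolem signature of $\psi$, and let $n=C_\Sigma(s+1)$. If $\sigma_\varphi(n)\le s$, then $\varphi$ has a normal derivation of depth at most $n$ or a countermodel with at most $s$ elements.
\end{proposition}
\begin{proof}
\emph{Tasks.} View $\psi$ as a tree that ends in its leaves. A \emph{task} is a pair $(\xi,\vec t\,)$, where $\xi$ is a node and $\vec t$ has one term for each universal quantifier strictly above $\xi$. We require that these terms have at most $s$ distinct subterms altogether. There are finitely many tasks. Each task other than the root has a parent, given by the parent node and the corresponding prefix of $\vec t$.

Order the tasks by the largest height of a term in $\vec t$, and for equal heights by the distance of $\xi$ from the root, breaking the remaining ties arbitrarily. Constants have height $1$, and the empty tuple has height $0$. Parents precede their children in this order.

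On each branch we assign a variable $X_t$ to every term $t$. At first all of them are $X_0$. The formula $\xi[\vec t\,]$ is obtained from $\xi$ by putting $X_{t_i}$ for the $i$-th universal variable bound above $\xi$, and $X_{g(t_1,\dots,t_j)}$ for an existential variable bound above $\xi$ whose Skolem symbol $g$ has arity $j$.

\emph{The derivation.} Assume $T$ and $\psi$ by $(\to I)$. Keeping the goal $\gamma$, treat the tasks in order. The root task is \emph{active}. Any other task is active if its parent is active and, when the parent is a disjunction, it is the disjunct chosen on the current branch. Inactive tasks are skipped. For an active disjunction we apply $(\lor E)$. For an active existential task $(\xi,\vec t\,)$ with symbol $g$ we apply $(\exists E)$, and we reassign $X_{g(\vec t\,)}$ to be the new eigenvariable.

Only one task can reassign $X_{g(\vec u)}$, namely the one with the node of $g$ and the tuple $\vec u$. If $X_{g(\vec u)}$ is used in the definition of $\xi[\vec t\,]$, that task has smaller height than $(\xi,\vec t\,)$ or is its ancestor. So $\xi[\vec t\,]$ has its final value when its task is treated. If the task is active, this formula is an assumption, or follows from the formula of the parent by $(\land E)$ or $(\forall E)$. Hence it has a proper derivation.

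At the end of a branch, the formulas of the active tasks form an unfolding $H$. Its eigenvariables are indexed by distinct terms $g(\vec t\,)$ with at most $s+1$ subterms, so its cost is at most $n$. Suppose that $T,\Delta(H)\vdash\gamma$ is derivable on every branch. Take a normal derivation of it and replace the uses of $\Delta(H)$ by their proper derivations. By Lemma~\ref{lem:zero}, this completes a normal derivation of $\varphi$ of depth at most $n$.

\emph{The countermodel.} Otherwise, on some branch, $T,\Delta(H)\vdash\gamma$ has a countermodel with at most $s$ elements. Let $w$ be its state and $\rho$ its valuation, and put $h(t)=\rho(X_t)$. Choose a maximal set $R$ of terms that is closed under subterms and on which $h$ is injective. Then $1\le|R|\le s$. Put $D=h(R)$. We claim that
\begin{equation}
\label{eq:closed}
 h(g(\vec t\,))\in D\qquad\text{for all $g\in\Sigma$ and all $\vec t$ in $R$.}
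\end{equation}
Indeed, $R\cup\{g(\vec t\,)\}$ is closed under subterms, and a value outside $D$ would contradict maximality.

Restrict the model to $D$ as in Lemma~\ref{lem:restrict}. The state $w$ still forces $T$ and does not force $\gamma$. Consider the active tasks $(\xi,\vec t\,)$ with $\vec t$ in $R$. By \eqref{eq:closed}, the free variables of $\xi[\vec t\,]$ have values in $D$. We show by induction on $\xi$ that $\xi[\vec t\,]$ is forced at $w$ in the restricted model.

For a leaf, the formula is quantifier-free and belongs to $\Delta(H)$. For $\land$, $\lor$ and $\exists$, use the active children. Let $\xi=\forall X.\xi'$. Every element of $D$ is $h(u)$ for some $u\in R$. All subterms of $\vec t u$ lie in $R$, so $(\xi',\vec t u)$ is a task, and it is active. Its formula is forced at $w$ by induction, and hence at all later states. All these states have domain $D$, so $\xi[\vec t\,]$ is forced at $w$.

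In particular $w$ forces $\psi$. The restricted model is a countermodel to $\varphi$ with at most $s$ elements.
\end{proof}

\section{Small model size and deep derivations}
\label{sec:lower}

We now show that the number of terms used in Proposition~\ref{prop:upper} is nearly optimal. Fix a finite signature $\Sigma$ with a constant and with largest arity $r\ge1$. Put
\[
 \psi_\Sigma=\bigwedge_{g\in\Sigma}\forall\vec X\,\exists Y.F_g(\vec X,Y),
\]
where the length of $\vec X$ is the arity of $g$. The Skolem signature of $\psi_\Sigma$ is $\Sigma$.

An element $e$ of a structure \emph{realizes} the term $g(t_1,\dots,t_j)$ if $F_g(a_1,\dots,a_j,e)$ holds for some $a_1,\dots,a_j$ that realize $t_1,\dots,t_j$. Homomorphisms preserve realization, and a structure that satisfies $\psi_\Sigma$ realizes every term.

\subsection{Delaying strategies of Afrodite}

Afrodite can delay a proof for as long as she can supply witnesses within structures that satisfy $T$.

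\begin{lemma}
\label{lem:delay}
Let $T$ be universal, and let $\K_0,\dots,\K_{N-1}$ be classes of structures that satisfy $T$, with $\K_0\ne\emptyset$. Suppose that for all $i<N-1$, $\A\in\K_i$, $g\in\Sigma$ and $\vec a$ in $\A$, some $\B\in\K_{i+1}$ has $\A$ as a substructure and has an element $e$ with $F_g(\vec a,e)$. Then every analytic derivation of $T\to\psi_\Sigma\to\bot$ has depth at least $N$.
\end{lemma}
\begin{proof}
Given a structure and a valuation, evaluate formulas by the classical truth tables, declaring true every formula that begins with a quantifier. Call a judgement \emph{bad} if its assumptions are true and its goal is false. The root is bad for any $\A\in\K_0$ and any valuation. We walk up the derivation through bad judgements, keeping $\A\in\K_i$ after $i$ eigenvariables.

A bad judgement is not an axiom, and it is not the conclusion of $(\forall I)$ or $(\exists I)$. Nor is it the conclusion of $(\forall E)$. By analyticity, the goal of such a conclusion begins with a quantifier or is an instance of the matrix of $T$, so it is true. If a bad judgement is the conclusion of a propositional rule, one of the premises is bad, and we move to it.

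The remaining rule is $(\exists E)$. By analyticity, its major premise is some $\exists Y.F_g(\vec X,Y)$. If $i<N-1$, choose $\B$ and $e$ for the values of $\vec X$, and give the eigenvariable $Y$ the value $e$. The old assumptions and the goal keep their truth values, since $Y$ is not free in them and $\A$ is a substructure of $\B$. The new assumption is true. So the minor premise is bad, and we move to it.

The derivation is finite, so the walk reaches an $N$-th application of $(\exists E)$. A branch through its minor premise introduces at least $N$ eigenvariables.
\end{proof}

\subsection{Counting structures and locked structures}

\paragraph*{Notation.}
Let $s\ge2$ and $N=C_\Sigma(s)$, so that $N\ge2$. Besides the $F_g$, the language has the following predicates:
\begin{itemize}
\item $\lceil\log_2N\rceil$ unary predicates, read as the binary digits of a \emph{label} $\ell(e)$ of an element $e$;
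\item unary predicates $P_1,\dots,P_s$;
\item a nullary predicate $D_{j,g,\vec\imath}$ for each $j\in\{1,\dots,s\}$, each $g\in\Sigma$ and each tuple $\vec\imath$ over $\{1,\dots,j-1\}$ whose length is the arity of $g$.
\end{itemize}
A structure is \emph{counting} if it satisfies these conditions:
\begin{itemize}
\item[(C1)] all nullary predicates are false and all $P_j$ are empty;
\item[(C2)] all labels lie in $\{1,\dots,N-1\}$;
\item[(C3)] if $F_g(\vec a,e)$, $F_{g'}(\vec a\,',e')$ and $\ell(e)=\ell(e')$, then $g=g'$ and $\ell(a_k)=\ell(a'_k)$ for all $k$.
\end{itemize}
It is \emph{locked} if it satisfies these:
\begin{itemize}
\item[(L1)] for each $j$ some $D_{j,g,\vec\imath}$ is true;
\item[(L2)] if $D_{j,g,\vec\imath}$ and $F_g(\vec a,e)$ hold and $a_k\in P_{i_k}$ for all $k$, then $e\in P_j$;
\item[(L3)] the sets $P_j$ are pairwise disjoint and $P_s$ is empty.
\end{itemize}
A counting structure has too few labels to realize all terms with at most $s$ subterms, but it does not say which one is missing. A locked structure names a missing term, and its labels are unrestricted.

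Each group of conditions is expressed by a quantifier-free matrix in $2r+2$ variables. Let $T_s$ be the universal closure of the disjunction of the two matrices, written as a classical sentence. By (C1) and (L1), the nullary predicates rule out one of the disjuncts for all tuples at once. So a structure satisfies $T_s$ iff it is counting or locked.

Labels have $O(s\log s)$ digits, and comparing a label with a constant or with another label takes a formula of that size. There are $O(s^{r+1})$ nullary predicates. Hence $T_s$ has $O(s^{r+1})$ occurrences of symbols.

\begin{lemma}
\label{lem:lockable}
Every counting structure can be made locked by adding facts.
\end{lemma}
\begin{proof}
Suppose that $e$ realizes $t$, that $e'$ realizes $t'$, and that $\ell(e)=\ell(e')$. Then $t=t'$, by (C3) and induction on $t$. So no element realizes two terms, and by (C2) at most $N-1$ terms are realized. Some $t$ with $\|t\|\le s$ is therefore not realized.

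List its subterms as $t_1,\dots,t_s$, each after its own proper subterms, repeating only $t$ at the end. For each $j$ write $t_j=g(t_{i_1},t_{i_2},\dots)$ with indices below $j$, and make this one $D_{j,g,\vec\imath}$ true. Let $P_j$ be the set of elements that realize $t_j$. By (C1) we have only added facts. Conditions (L1) and (L2) hold by construction. Condition (L3) holds because no element realizes two terms and no element realizes $t$.
\end{proof}

\begin{proposition}
\label{prop:small}
The class $\X(T_s,\bot)$ is $s$-small, and countermodels with one state suffice.
\end{proposition}
\begin{proof}
Let $T_s\to\psi\to\bot$ be an unprovable member. By Lemma~\ref{lem:classical}, some structure satisfies $T_s$ and $\psi$. Adding facts preserves $\psi$, so by Lemma~\ref{lem:lockable} we may take this structure to be locked.

Identify the elements within each $P_j$, and identify all elements outside $P_1\cup\dots\cup P_s$. By (L3) there are at most $s$ classes. Interpret each relation by its image. Membership in each $P_j$ is preserved and reflected, and the nullary predicates are unchanged. Every $F_g$-fact of the quotient comes from an original fact, so the quotient is locked. It satisfies $\psi$ because it is a surjective homomorphic image.
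\end{proof}

\begin{proposition}
\label{prop:deep}
The formula $\varphi_s=T_s\to\psi_\Sigma\to\bot$ is provable, and all its analytic derivations have depth at least $N$.
\end{proposition}
\begin{proof}
If $\varphi_s$ were unprovable, then, as above, some locked structure would satisfy $\psi_\Sigma$. By (L1), (L2) and induction on $j$, every $P_j$ would be nonempty. This contradicts (L3).

For $i\le N-1$, let $\K_i$ consist of the structures on $\{0,\dots,i\}$ that satisfy (C1) and the following two conditions. Each $e\ge1$ has label $e$ and is the last entry of exactly one fact of the relations $F_g$. The element $0$ has label $1$ and is the last entry of no such fact. These structures are counting, since two facts whose last entries have equal labels are the same fact.

Given $i<N-1$, $\A\in\K_i$, $g$ and $\vec a$, add the element $i+1$ with label $i+1$ and the fact $F_g(\vec a,i+1)$. The result is in $\K_{i+1}$ and has $\A$ as a substructure. Lemma~\ref{lem:delay} applies.
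\end{proof}

Lemma~\ref{lem:profile} and Propositions~\ref{prop:upper}--\ref{prop:deep} together give our main result.

\begin{theorem}
\label{thm:main}
Let $\Sigma$ be a finite signature with a constant and with largest arity $r\ge1$, and let $s\ge2$.
\begin{enumerate}
\item If $\X(T,\gamma)$ is $s$-small, then each provable member $T\to\psi\to\gamma$ in which $\psi$ has Skolem signature $\Sigma$ has a normal derivation of depth at most $C_\Sigma(s+1)$.
\item There is a classical universal sentence $T_s$ of size $O(s^{r+1})$, with $2r+2$ quantifiers, such that $\X(T_s,\bot)$ is $s$-small and its provable member $T_s\to\psi_\Sigma\to\bot$ has no analytic derivation of depth less than $C_\Sigma(s)$.
\end{enumerate}
\end{theorem}

For $\Sigma_2$, equation \eqref{eq:asym} shows that the two bounds differ by a factor $\Theta(s)$.

\paragraph*{Comparison with the bound $\mu^2$.}
For $\Sigma_2$, the formula $\varphi_s$ has ten quantifiers and $O(s^3)$ subformulas. The size of a model in \cite{Z} also counts the states, so the small model size is $s+1$ and $\mu^2=O(s^{26})$. Every accepting run, however, reaches $|V|\ge(s-1)!$.

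The class $\X(T_s,\bot)$ meets the other assumptions of \cite{Z}. It is effective, since a finite model satisfies all its members iff no state forces both $T_s$ and some atomic fact. The small model property is defined there for satisfiability, although it is applied to countermodels. That version holds too, as all members are true in any structure with no facts. Thus Theorem~2 of \cite{Z} fails for this class when $s$ is large.

\section{Stronger and weaker small model assumptions}
\label{sec:other}

We next change the assumption of Theorem~\ref{thm:main} in both directions. All examples in this section use $\psi_{\Sigma_2}$ and a version for terms of Moore's combination lock \cite{Moore}.

\subsection{Locks}

Let $t$ be a term over $\Sigma_2$. The elements of the \emph{lock} $\Lk_t$ are the proper subterms of $t$ and one more element $*$, so there are $\|t\|$ of them. The fact $F_g(\vec a,e)$ holds iff the expression $g(\vec a)$ is not a subterm of $t$ or is equal to $e$. Put $u_1=c$ and $u_{j+1}=f(u_j,u_j)$, so that $\|u_k\|=k$.

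\begin{lemma}
\label{lem:lock}
\begin{enumerate}
\item The lock $\Lk_t$ does not realize $t$.
\item A structure for $F_c,F_f$ that does not realize $t$, and in which no element realizes two terms, has a homomorphism to $\Lk_t$.
\item If $T$ is universal and some expansion of $\Lk_{u_k}$ satisfies $T$, then every analytic derivation of $T\to\psi_{\Sigma_2}\to\bot$ has depth at least $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By induction, an element that realizes a subterm $u$ of $t$ is equal to $u$. But $t$ is not an element.

(2) Let $h(e)$ be the proper subterm of $t$ realized by $e$, or $*$ if there is none. Suppose that $F_g(\vec a,e)$ holds and that $g(h(\vec a))$ is a subterm of $t$. Then $e$ realizes this subterm, so the subterm is proper and equals $h(e)$.

(3) For $i<k$, let $\K_i$ contain just the substructure of the expansion on $\{*,u_1,\dots,u_i\}$. Let $i<k-1$, and let $\vec a$ lie in this substructure. If $g(\vec a)$ is not a subterm of $u_k$, then $*$ is a witness. Otherwise $g(\vec a)$ is among $u_1,\dots,u_{i+1}$ and is itself a witness. Apply Lemma~\ref{lem:delay}.
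\end{proof}

\subsection{Negated atoms}

The collapse in Proposition~\ref{prop:small} adds facts, so it does not preserve negated atoms. If small models must respect negated atoms, Eros can find out which variables may be identified.

Call two elements of a structure \emph{twins} if replacing one by the other in a single position of a tuple never changes whether the tuple belongs to a relation. This is an equivalence relation. Let $\nu(\A)$ be the number of its classes.

\begin{lemma}
\label{lem:twins}
\begin{enumerate}
\item If $T$ is classical and $\X^\neg(T)$ is $s$-small, then $\nu(\A)\le s$ for every finite structure $\A$ that satisfies $T$.
\item If $\A$ is a substructure of a finite $\B$, then $\nu(\A)\le\nu(\B)$. In case of equality, $\A$ and $\B$ satisfy the same formulas under valuations in $\A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a variable for each element of $\A$, and let $\psi$ be the existential closure of the conjunction of all true literals. By Lemma~\ref{lem:classical}, $\psi$ holds in a structure with at most $s$ elements. This gives a map from $\A$ to that structure which preserves and reflects all relations. Elements with the same image are twins.

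(2) Elements that are not twins in $\A$ are not twins in $\B$. In case of equality, every element of $\B$ therefore has a twin in $\A$. Fix $\A$ pointwise and send each other element to such a twin. This surjection preserves and reflects all relations.
\end{proof}

\begin{theorem}
\label{thm:linear}
Let $T$ be classical and let $\X^\neg(T)$ be $s$-small. A provable member $T\to\psi\to\bot$ with at most $d$ nested existential quantifiers has a normal derivation of depth at most $ds$. For $d=1$ and every $s\ge1$, depth $s$ can be necessary in analytic derivations.
\end{theorem}
\begin{proof}
Assume $T$ and $\psi$, with goal $\bot$. On each branch keep a finite set of variables, at first $\{X_0\}$. Decide all atoms over this set by applying $(\lor E)$ to the excluded middle conjuncts of $T$. The assumed literals describe a structure $\A$. Whenever $\A$ violates $T$, these literals refute an instance of its matrix, and Lemma~\ref{lem:zero} closes the branch without further eigenvariables.

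Otherwise $\psi$ is false in $\A$, by soundness, and we start a \emph{round} with $\xi=\psi$. During a round, $\xi$ has a proper derivation and is false in $\A$.
\begin{itemize}
\item If $\xi$ is a conjunction or a universal formula, pass to a false conjunct or instance.
\item If $\xi$ is a disjunction, apply $(\lor E)$. Both disjuncts are false.
\item If $\xi$ is a leaf, it is $\bot$ or contradicts an assumed literal. The branch closes.
\item If $\xi=\exists Y.\xi'$, apply $(\exists E)$, add the eigenvariable to the set and decide the new atoms. This replaces $\A$ by an extension $\B$. If $\B$ violates $T$, close the branch. Otherwise, if $\nu(\B)=\nu(\A)$, then $\xi'$ is false in $\B$ by Lemma~\ref{lem:twins}(2), and the round continues with $\xi'$. If $\nu(\B)>\nu(\A)$, start a new round.
\end{itemize}
By Lemma~\ref{lem:twins}(1) there are at most $s$ rounds on a branch, and each introduces at most $d$ eigenvariables.

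For the lower bound, expand $\Lk_{u_s}$ by a unary predicate naming each element. Let the classical sentence $T$ say that these predicates partition the domain, with empty parts allowed, and that $F_g$ holds of a tuple iff it holds in the lock of the corresponding names. A structure satisfying $T$ maps onto a substructure of the expanded lock, preserving and reflecting all relations. Hence $\X^\neg(T)$ is $s$-small. By Lemma~\ref{lem:lock}(1), no such structure realizes $u_s$, so $T\to\psi_{\Sigma_2}\to\bot$ is provable. Lemma~\ref{lem:lock}(3) gives depth at least $s$.
\end{proof}

\subsection{Growing countermodels}

Proposition~\ref{prop:upper} does not need a constant profile. For a signature $\Sigma$ with a symbol of positive arity, put
\[
 \lambda_\Sigma(n)=\min\{s\ge1:C_\Sigma(s)>n\}.
\]
By \eqref{eq:asym}, $\lambda_{\Sigma_2}(n)\sim\ln n/\ln\ln n$. We construct formulas whose profile is at most $\lambda_{\Sigma_2}$ and whose provability encodes the domino problem.

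\paragraph*{Tilings.}
Let $\W$ be a nonempty finite set of Wang tiles. Let $m(\W)\ge2$ be the least side of a square that $\W$ cannot tile, or $\infty$ if there is none. By compactness, $m(\W)=\infty$ iff $\W$ tiles the plane. Berger \cite{Berger} proved that this property is undecidable, and that some $\W$ tiles the plane but has no doubly periodic tiling.

\paragraph*{The theory.}
We use binary predicates $S$, $\Seek_i$ and $\Arg_i$ for $i=1,2$, and $Q_\theta$ for $\theta\in\W$. The relation $S$ lists the elements of a lock. A search backwards from $x$, recorded by $\Seek_i$, selects the $i$-th argument of the term that follows $x$. Let $T_\W$ be a classical universal sentence that expresses the following conditions:
\begin{itemize}
\item[(K1)] if $F_c(x)$ or $S(y,x)$, then $\Seek_i(x,x)$;
\item[(K2)] if $\Seek_i(x,y)$, $F_c(y)$ and $F_c(y')$, then $\Arg_i(x,y')$;
\item[(K3)] if $\Seek_i(x,y)$, $S(z,y)$ and $S(z,y')$, then $\Seek_i(x,z)$ or $\Arg_i(x,y')$;
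\item[(K4)] if $\Arg_1(x,y_1)$, $\Arg_2(x,y_2)$ and $F_f(y_1,y_2,z)$, then $S(x,z)$;
\item[(K5)] each pair satisfies exactly one $Q_\theta$, and we call $\theta$ its tile; if $S(x,x')$, then the tiles of $(x,y)$ and $(x',y)$ match horizontally, and those of $(y,x)$ and $(y,x')$ match vertically.
\end{itemize}
Put $\varphi_\W=T_\W\to\psi_{\Sigma_2}\to\bot$.

\begin{lemma}
\label{lem:expand}
If $\|t\|\le m(\W)$, then some expansion of $\Lk_t$ satisfies $T_\W$.
\end{lemma}
\begin{proof}
List the distinct subterms as $t_1=c,\dots,t_k=t$, each after its own proper subterms. Let $S$ consist of the pairs $(t_j,t_{j+1})$ with $j+1<k$. For $j<k$ write $t_{j+1}=f(t_{p_1},t_{p_2})$. Add the facts $\Arg_i(t_j,t_{p_i})$, and the facts $\Seek_i(t_j,t_q)$ for $p_i\le q\le j$.

Only $t_1$ can satisfy $F_c$, and $S$ is a partial function, so (K1)--(K3) hold. Under the premises of (K4), $x=t_j$ and $f(y_1,y_2)=t_{j+1}$ for some $j<k$. By the definition of the lock, $z=t_{j+1}$. Since $z$ is an element, $j+1<k$, and so $S(x,z)$.

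For (K5), take a tiling of the square of side $\max(k-1,1)<m(\W)$. Give $t_j$ the coordinate $j$ and give $*$ the coordinate $1$. The element $*$ occurs in no $S$-fact.
\end{proof}

\begin{lemma}
\label{lem:walk}
Suppose that a structure satisfies $T_\W$ and realizes all terms $t$ with $\|t\|\le k$. Then it has elements $e_1,\dots,e_k$ with $S(e_j,e_{j+1})$ for $j<k$. In particular $k<m(\W)$.
\end{lemma}
\begin{proof}
We choose terms $t_j$ and elements $e_j$ that realize them. We maintain two properties. All subterms of $t_j$ are among $t_1,\dots,t_j$. For $j\ge2$, every element $e$ that realizes $t_j$ satisfies $S(e_{j-1},e)$. Start with $t_1=c$.

Let $j<k$. By (K1), for $i=1,2$ there is a least $p_i\le j$ with $\Seek_i(e_j,e_{p_i})$. Every $y'$ that realizes $t_{p_i}$ satisfies $\Arg_i(e_j,y')$. If $p_i=1$, this is (K2). Otherwise it follows from (K3) with $z=e_{p_i-1}$ and from the minimality of $p_i$.

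Put $t_{j+1}=f(t_{p_1},t_{p_2})$. By (K4), every $e$ that realizes it satisfies $S(e_j,e)$. Such an element exists because $\|t_{j+1}\|\le k$, and we take it as $e_{j+1}$.

By (K5), the tiles of the pairs $(e_p,e_q)$ tile the square of side $k$.
\end{proof}

\begin{proposition}
\label{prop:tiles}
For every $\W$ and $n$ we have $\sigma_{\varphi_\W}(n)\le\lambda_{\Sigma_2}(n)$. The formula $\varphi_\W$ is provable iff $m(\W)$ is finite, and then all its analytic derivations have depth at least $m(\W)$.
\end{proposition}
\begin{proof}
Let $H$ be an unfolding of cost at most $n$ such that $T_\W,\Delta(H)\vdash\bot$ is not derivable. The atoms $\Delta(H)$ define a structure $\A$ on $X_0$ and the introduced variables. Each introduced variable is the last entry of exactly one fact, and $X_0$ is the last entry of none. So no element realizes two terms, and at most $n$ terms are realized.

Choose a term $t$ not realized in $\A$ with $\|t\|$ least. Then $\|t\|\le\lambda_{\Sigma_2}(n)$. By Lemma~\ref{lem:classical}, $\A$ has a homomorphism to a structure that satisfies $T_\W$. That structure realizes all terms with fewer than $\|t\|$ subterms, so $\|t\|\le m(\W)$ by Lemma~\ref{lem:walk}. By Lemmas~\ref{lem:lock}(2) and~\ref{lem:expand}, an expansion of $\Lk_t$ is a countermodel to $T_\W,\Delta(H)\vdash\bot$. It has $\|t\|$ elements, which proves the bound on the profile.

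If $m(\W)$ is finite, no structure satisfies both $T_\W$ and $\psi_{\Sigma_2}$, by Lemma~\ref{lem:walk}. So $\varphi_\W$ is provable. By Lemmas~\ref{lem:expand} and~\ref{lem:lock}(3), an analytic derivation has depth at least $k$ for every finite $k\le m(\W)$. If $m(\W)=\infty$, there is thus no derivation.
\end{proof}

\begin{theorem}
\label{thm:threshold}
\begin{enumerate}
\item Let $\varphi=T\to\psi\to\gamma$ be split, and let the Skolem signature $\Sigma$ of $\psi$ have a symbol of positive arity. If $\sigma_\varphi(n)\le\lambda_\Sigma(n)-2$ for some $n$, then $\varphi$ has a normal derivation of depth at most $n$ or a countermodel with at most $\lambda_\Sigma(n)-2$ elements.
\item Consider the formulas $\varphi=T\to\psi_{\Sigma_2}\to\bot$ with $T$ classical and $\sigma_\varphi(n)\le\lambda_{\Sigma_2}(n)$ for all $n$. No total computable function of $\varphi$ bounds the least depth of an analytic derivation of the provable ones. One of the unprovable ones has no countermodel with finitely many elements.
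\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $s=\lambda_\Sigma(n)-2$. Then $C_\Sigma(s+1)\le n$, so $\sigma_\varphi(C_\Sigma(s+1))\le s$. Apply Proposition~\ref{prop:upper}.

(2) Suppose that $\beta$ is such a function. By Proposition~\ref{prop:tiles}, $m(\W)\le\beta(\varphi_\W)$ whenever $m(\W)$ is finite. Trying to tile the square of side $\beta(\varphi_\W)$ would then decide whether $\W$ tiles the plane.

Finally, let $\W$ tile the plane without having a doubly periodic tiling. Then $\varphi_\W$ is unprovable. A countermodel with finitely many elements would give a finite structure that satisfies $T_\W$ and $\psi_{\Sigma_2}$, by Lemma~\ref{lem:classical}. By Lemma~\ref{lem:walk}, this structure would have $S$-walks of every length, and hence an $S$-cycle. By (K5), the pairs of elements of the cycle would give a doubly periodic tiling.
\end{proof}

\section{Conclusion}

The effect of a small model bound on eigenvariables depends on which assumptions the bound covers. For a classical universal theory and assumptions in negation normal form, the depth is at most linear in the model size. For implication-free assumptions, the worst case lies between $C_\Sigma(s)$ and $C_\Sigma(s+1)$, and it is already factorial with one binary Skolem function. For that signature, countermodels that grow like $\ln n/\ln\ln n$ during the search need not give any computable bound.

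Two questions remain open. One is the exact worst case between $C_\Sigma(s)$ and $C_\Sigma(s+1)$. The other is whether Proposition~\ref{prop:upper} has an analogue for assumptions with quantifiers inside implications. Our proof restricts a countermodel to a constant domain, and this step does not preserve such assumptions.

\end{document}
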